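\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,mathtools,enumitem}
\usepackage[square,authoryear]{natbib}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\eig}{eig}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sym}{Sym}
\DeclareMathOperator{\skw}{Skew}
\DeclareMathOperator{\jac}{Jac}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ms}{\mathrm{M}}
\newcommand{\Mc}{\mathrm{M}_{\C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Let}{\coloneqq}

\swapnumbers
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[equation]{Example}
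\newtheorem*{remarksnn}{Remarks and contributions}

\title[Superdiagonals of isospectral matrices]{When the superdiagonals of isospectral matrices form a convex set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
By the Schur--Horn theorem, the diagonals of the real symmetric matrices with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ form a convex set. We prove that their superdiagonals form a convex set if and only if $\lambda_k+\lambda_{n+1-k}$ is the same for all $k\le n/2$. Up to a shift, and apart from the middle eigenvalue when $n$ is odd, these are the spectra of zero-diagonal symmetric tridiagonal matrices. For such spectra we characterize the superdiagonals by an explicit infinite family of linear inequalities. The proof rests on a classification in the Hermitian case: the diagonal entries, together with the real parts of the entries on the edges of a graph, range over a convex set if and only if the graph is a forest or the spectrum is an arithmetic progression.
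\end{abstract}

\maketitle

\section{Introduction and Main Result}\label{s:intro}

For a constant diagonal matrix $N$, the double bracket equation $\dot H=[H,[H,N]]$ of \citep{Brockett} increases $\tr(NH)$ while keeping the eigenvalues of the symmetric matrix $H$ fixed. This objective sees only the diagonal of $H$, and the possible diagonals are known exactly: they fill the convex hull of the permutations of the spectrum \citep{Schur,Horn}. That polytope underlies the use of the equation for sorting.

Sutter, Chatterjee, Ramponi and Lygeros \citep{SCRL} wrote the Kac--van Moerbeke flow on zero-diagonal Jacobi matrices as $\dot H=[H,[H,N(H)]]$, and proposed to run it on all symmetric matrices. Their $N(H)$ depends only on the \emph{superdiagonal} $(H_{12},\dots,H_{n-1,n})$. So does their Lyapunov function, which equals $\sum_i(i-2)H_{i,i+1}^2$ up to a constant determined by the spectrum. One is led to ask what replaces the Schur--Horn polytope. Which vectors are superdiagonals of symmetric matrices isospectral to a given zero-diagonal Jacobi matrix? Do they form a convex set, and does it matter that the spectrum comes from such a matrix?

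General convexity theorems do not decide this. Two real linear functions of a Hermitian matrix with fixed spectrum have a convex joint range \citep{Westwick}, and so do three if $n\ge3$ \citep{AT}; see \citep{LT} for recent work on planar images of real orbits. Here there are $n-1$ functions and, unlike in the Schur--Horn theorem, the matrices that represent them do not commute. We show that convexity nevertheless holds for the spectra considered in \citep{SCRL}, and essentially for no others.

We need some notation. The real symmetric and skew-symmetric $n\times n$ matrices are denoted by $\sym(n)$ and $\skw(n)$. We write $\D_1(b)$ for the zero-diagonal symmetric tridiagonal matrix with superdiagonal $b\in\R^{n-1}$, and $\jac_0(n)$ for the set of such matrices with distinct eigenvalues. The eigenvalues of a Hermitian matrix $X$ are listed as $\eig(X)=(\eig_1(X)\ge\dots\ge\eig_n(X))$. The relation $X\preceq Y$ means that $Y-X$ is positive semidefinite, and $\bar X$ and $\re X$ are taken entrywise. For $\lambda=(\lambda_1\ge\dots\ge\lambda_n)$, let $\Ms(\lambda)$ and $\Mc(\lambda)$ be the sets of real symmetric and of Hermitian matrices $H$ with $\eig(H)=\lambda$. The object of our question is
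\[
\cS(\lambda)\Let\bigl\{(H_{12},H_{23},\dots,H_{n-1,n})\,\big|\,H\in\Ms(\lambda)\bigr\}.
\]
For a simple graph $G$ on $\{1,\dots,n\}$, let $\pi_G(H)\in\sym(n)$ agree with $\re H$ on the diagonal and on the edges of $G$, and vanish elsewhere. Constant sequences count as arithmetic progressions.

\begin{theorem}\label{t:main}
Let $n\ge2$ and $\lambda=(\lambda_1\ge\dots\ge\lambda_n)$, and let $G$ be a simple graph on $\{1,\dots,n\}$.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=*,widest=iii]
\item\label{c:hull} The convex hull of $\cS(\lambda)$ is the set $\cB(\lambda)$ of all $a\in\R^{n-1}$ such that
\begin{equation}\label{e:ineq}
2\sum_{i=1}^{n-1}a_ib_i\le\sum_{k\le n/2}(\lambda_k-\lambda_{n+1-k})\,\eig_k(\D_1(b))\qquad\text{for all }b\in\R^{n-1}.
\end{equation}
\item\label{c:real} The set $\cS(\lambda)$ is convex, that is, equal to $\cB(\lambda)$, if and only if $\lambda_k+\lambda_{n+1-k}$ takes the same value for all $1\le k\le n/2$. In particular, $\cS(\lambda)=\cB(\lambda)$ whenever $\lambda=\eig(H_0)$ with $H_0\in\jac_0(n)$.
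\item\label{c:herm} The set $\pi_G(\Mc(\lambda))$ is convex if and only if $G$ is a forest or $\lambda$ is an arithmetic progression.
\item\label{c:forest} Suppose that $G$ is a forest with a bipartition into classes of sizes $p\le n-p$, and that $\lambda_k+\lambda_{n+1-k}$ takes the same value for all $1\le k\le p$. Then the vectors of edge entries $(H_{ij})_{ij\in E(G)}$, $H\in\Ms(\lambda)$, form a convex set.
\end{enumerate}
\end{theorem}

\begin{remarksnn}\mbox{}
\begin{enumerate}[label=\arabic*.,leftmargin=*]
\item Assertion \ref{c:hull} is routine. The substance is in \ref{c:real}, which says exactly when the necessary conditions \eqref{e:ineq} are sufficient. In that case the inverse eigenvalue problem with prescribed superdiagonal $a$ is solvable if and only if some symmetric matrix with superdiagonal $a$ has its spectrum \emph{majorized} by $\lambda$. The latter is a convex feasibility problem.

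\item Let $\lambda=\eig(H_0)$ with $H_0\in\jac_0(n)$. Comparing Frobenius norms shows that $\cS(\lambda)$ lies in the ball $2\sum a_i^2\le\sum\lambda_k^2$, and touches its boundary exactly at those $a$ for which $\D_1(a)$ is isospectral to $H_0$. The state space of the flow in \citep{SCRL} is thus the set of points of a convex set that are farthest from the origin. The diagonal matrices play the same role in the Schur--Horn polytope.

\item For $G$ without edges, \ref{c:herm} is Horn's convexity theorem. For a tree it adds $n-1$ coordinates to that theorem, and no further edge can be added unless $\lambda$ is an arithmetic progression. The rank one case $\lambda=(1,0,\dots,0)$ is known: it says that the graphs of Gram dimension at most two are the forests \citep{LV}, and it is closely related to the realizability of series-parallel graphs in the plane \citep{BC}. Convexity for arithmetic progressions follows quickly from known results (Lemma \ref{l:ap}). The rest of \ref{c:herm}, and assertions \ref{c:real} and \ref{c:forest}, are new as far as we know.

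\item The work closest to \ref{c:real} is \citep{LP}, continued in \citep{FFLP}. It characterizes a \emph{full} off-diagonal block of a matrix with given spectrum, and studies the geometry of the set of such blocks. The superdiagonal is the bidiagonal part of the block that joins the even indices to the odd ones. The set of full blocks need not be convex even for symmetric spectra. For $\lambda=(1,0,0,0,0,-1)$, the $3\times3$ blocks have rank at most two, while their convex hull contains $I/3$. Convexity appears only after the other entries of the block are discarded.

\item To prove convexity we maximize an auxiliary linear function over a fibre, an idea used for quadratic maps in \citep{Barvinok}. The obstacle is that the resulting multiplier can have eigenvalues of high multiplicity. We deal with it by finding a class of problems, larger than that of forests, which is closed under passage to these eigenspaces.
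\end{enumerate}
\end{remarksnn}

\textit{Outline of the article:} Theorem \ref{t:main} is proved in \S\ref{s:proof}. Two examples are worked out in \S\ref{s:ex}, and \S\ref{s:concl} lists what remains open.

\section{Proof of Theorem \ref{t:main}}\label{s:proof}

We first record two known results. The first is the classical trace inequality with its case of equality.

\begin{proposition}\label{p:trace}
Let $T$ be a self-adjoint operator on a real or complex Hilbert space of dimension $n$, with distinct eigenvalues $\theta_1>\dots>\theta_r$ and eigenspaces $V_1,\dots,V_r$. Cut $\lambda$ into consecutive strings $\lambda^{(1)},\dots,\lambda^{(r)}$ of lengths $\dim V_1,\dots,\dim V_r$. The maximum of $\tr(TH)$ over self-adjoint $H$ with spectrum $\lambda$ is $\sum_k\lambda_k\eig_k(T)$. The maximizers are exactly the operators $\bigoplus_jH_j$, where $H_j$ is self-adjoint on $V_j$ with spectrum $\lambda^{(j)}$.
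\end{proposition}

\begin{proof}
Differentiating along conjugations shows that a maximizer commutes with $T$. Diagonalize both operators and apply the rearrangement inequality.
\end{proof}

\begin{proposition}[{\citep{Kirwan}, \citep[Theorem 3.1]{OS}}]\label{p:os}
Let $\mathcal X$ be a compact connected Hamiltonian $\mathrm U(n)$-manifold, with moment map $\Psi$ taking values in the Hermitian matrices. Then $\{\eig(\Psi(\xi))\mid\xi\in\mathcal X\}$ is a convex polytope. Suppose that $\tau$ is an antisymplectic involution of $\mathcal X$ that has a fixed point and satisfies $\tau(U\cdot\xi)=\bar U\cdot\tau(\xi)$ and $\Psi(\tau(\xi))=\overline{\Psi(\xi)}$. Then every point of the polytope is attained at a fixed point of $\tau$.
\end{proposition}

We use it only through the following consequence. Applications of this kind are developed in \citep{Paradan}.

\begin{lemma}\label{l:realpart}
For every spectrum $\mu$, the set $\{\eig(\re A)\mid A\in\Mc(\mu)\}$ is convex. Moreover, for each $A\in\Mc(\mu)$ there are $P,Q\in\Ms(\mu)$ with $A+\bar A=P+Q$.
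\end{lemma}

\begin{proof}
Take $\mathcal X=\Mc(\mu)\times\Mc(\mu)$ and $\Psi(A,B)=A+B$. Complex conjugation is antisymplectic on the coadjoint orbit $\Mc(\mu)$. Hence Proposition \ref{p:os} applies to both involutions
\[
(A,B)\longmapsto(\bar B,\bar A)\qquad\text{and}\qquad(A,B)\longmapsto(\bar A,\bar B).
\]
The fixed points of the first are the pairs $(A,\bar A)$, which gives the first claim. The second yields $P,Q\in\Ms(\mu)$ with $\eig(P+Q)=\eig(A+\bar A)$. Conjugating $P$ and $Q$ by a common orthogonal matrix makes the two sums equal.
\end{proof}

Next we define the class of problems on which the induction runs. Let $V$ be a complex vector space of dimension $m\ge0$. A \emph{triangulation} of $V$ consists of a basis $x_1,\dots,x_m$ of the dual space $V^*$ and functionals $\ell_k\in\cL_{k-1}$ for $k=1,\dots,m$, where
\[
\cL_0\Let\{0\},\qquad\cL_k\Let\cL_{k-1}\cup\C x_k\cup\C(x_k+\ell_k).
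\]
Note that $\cL_k$ lies in the span of $x_1,\dots,x_k$. A family of functionals on $V$ is \emph{treelike} if it is contained in $\cL_m$ for some triangulation. Repetitions and zero functionals are allowed. The definition immediately gives the following rule.
\begin{itemize}
\item[(E)] Let $W\to W'$ be a linear surjection with one-dimensional kernel, and regard functionals on $W'$ as functionals on $W$. If $\mathcal F$ is treelike on $W'$, $\ell\in\mathcal F$, and $x\in W^*$ does not vanish on the kernel, then $\mathcal F\cup\C x\cup\C(x+\ell)$ is treelike on $W$.
\end{itemize}

The next lemma is proved by the series and parallel reductions of circuit theory. One may think of $\alpha_es_e$ as the voltage and of $\beta_es_e$ as the current in a branch $e$.

\begin{lemma}\label{l:network}
Let $u_1,\dots,u_r$ be treelike on $V$, and attach to each $u_e$ a pair $(\alpha_e,\beta_e)\in\R^2\setminus\{0\}$. Then the coordinates $s_1,\dots,s_r$ are treelike on the complex vector space
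\[
W\Let\Bigl\{(z,s_1,\dots,s_r)\in V\times\C^r\,\Big|\,u_e(z)=\alpha_es_e\text{ for all }e,\quad\sum_e\beta_e\bar s_eu_e=0\Bigr\}.
\]
\end{lemma}

\begin{proof}
Fix a triangulation with all $u_e\in\cL_m$. We use induction on $m=\dim V$. If $m=0$, then $W$ is a coordinate subspace of $\C^r$. The coordinates that do not vanish on it form a basis of $W^*$, and the claim follows by taking all $\ell_k=0$.

Let $m\ge1$. For each of the following three moves, the claim for the modified list, whose space we call $W'$, implies the claim for the original list.

\emph{Rescaling.} For $c\ne0$, replace $u_e,s_e,\beta_e$ by $cu_e,cs_e,\beta_e/|c|^2$. The defining equations are equivalent to the old ones.

\emph{Appending.} Add any $u\in\cL_m$ to the list, with the pair $(1,0)$. The new coordinate equals $u(z)$, and $W'\cong W$.

\emph{Merging.} Suppose that $u_1=u_2$. We replace these two entries by a single copy, with coordinate $s$. If $(\alpha_1,\alpha_2)\ne0$, then $\alpha_1s_1=\alpha_2s_2$ means that $(s_1,s_2)=(\alpha_2s,\alpha_1s)$ for a unique $s$. We give the new entry the pair $(\alpha_1\alpha_2,\ \beta_1\alpha_2+\beta_2\alpha_1)$, which is nonzero. Then $W'\cong W$, and $s_1,s_2$ are multiples of $s$. If $\alpha_1=\alpha_2=0$, then $\beta_1\beta_2\neq0$. We put $s=\beta_1s_1+\beta_2s_2$ and use the pair $(0,1)$. The map $W\to W'$ is onto with one-dimensional kernel, and (E) applies with $x=-\beta_1s_1$ and $\ell=s$.

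By these moves we may assume that $u_1=x_m$, $u_2=x_m+\ell_m$, and $u_e\in\cL_{m-1}$ for $e\ge3$. Write $V=V'\times\C$, where $V'$ has coordinates $x_1,\dots,x_{m-1}$ and the last factor has coordinate $x_m$. Besides $u_e(z)=\alpha_es_e$ for $e\ge3$, the equations of $W$ are
\begin{gather*}
x_m(z)=\alpha_1s_1,\qquad\ell_m(z)=\alpha_2s_2-\alpha_1s_1,\\
\beta_1s_1+\beta_2s_2=0,\qquad\beta_2\bar s_2\ell_m+\sum_{e\ge3}\beta_e\bar s_eu_e=0.
\end{gather*}
We compare $W$ with the space $W'$ of the treelike list $\ell_m,u_3,\dots,u_r$ on $V'$, where $\ell_m$ has coordinate $s$ and a pair chosen as follows.

If $(\beta_1,\beta_2)\ne0$, the third equation means that $(s_1,s_2)=(-\beta_2s,\beta_1s)$ for a unique $s$. Give $\ell_m$ the nonzero pair $(\alpha_2\beta_1+\alpha_1\beta_2,\ \beta_1\beta_2)$. The first equation merely determines $x_m(z)$, so $W\cong W'$. Since $s_1,s_2$ are multiples of $s$, the induction hypothesis gives the claim.

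If $\beta_1=\beta_2=0$, then $\alpha_1\alpha_2\ne0$. Give $\ell_m$ the pair $(1,0)$. Now $W\cong W'\times\C$ with $x_m$ as the free coordinate, and $s_1=x_m/\alpha_1$, $s_2=(x_m+s)/\alpha_2$. The induction hypothesis and (E) give the claim.
\end{proof}

\begin{lemma}\label{l:kernel}
Fix a triangulation of $V$ with $\ell\Let\ell_m\ne0$, and put $x\Let x_m$. Let $u_e\in\cL_m$ and $c_e\in\R$ for $e=1,\dots,r$. Then the kernel $R$ of the Hermitian form
\[
q\Let2\im(x\bar\ell)+\sum_ec_e|u_e|^2
\]
is a proper subspace of $V$, and the restriction of $\cL_m$ to $R$ is treelike.
\end{lemma}

\begin{proof}
Expanding the terms that involve $x$, we get
\[
q=q_0+\gamma|x|^2+2\re(\kappa x\bar\ell),\qquad\gamma\in\R,\quad\im\kappa=-1,
\]
where $q_0$ is a real combination of forms $|u|^2$ with $u\in\cL_{m-1}$. Since
\[
2\re(\kappa x\bar\ell)=|\kappa x+\ell|^2-|\kappa x|^2-|\ell|^2,
\]
we can write $q=\sum_f\beta_f|v_f|^2$ with real $\beta_f$. Here $v_f$ runs through $x_k$ and $x_k+\ell_k$ for $k<m$, together with $\kappa x$ and $\kappa x+\ell$. As $\kappa\ne0$, this list is treelike. A vector $z$ lies in $R$ if and only if
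\begin{equation}\label{e:kernel}
\sum_f\beta_f\overline{v_f(z)}\,v_f=0.
\end{equation}
Lemma \ref{l:network}, with the pairs $(1,\beta_f)$, shows that the $v_f$ are treelike on $R$.

The coefficient of $x$ in \eqref{e:kernel} is $\gamma\overline{x(z)}+\kappa\overline{\ell(z)}$. Thus $\gamma x+\bar\kappa\ell$ vanishes on $R$. This functional is nonzero, because $x$ and $\ell$ are linearly independent, so $R\ne V$. It also follows that $x+\ell$ is a multiple of $x$ on $R$. Hence every member of $\cL_m$ is, on $R$, a multiple of some $v_f$.
\end{proof}

The following proposition is the core of the argument.

\begin{proposition}\label{p:convex}
Let $V$ be a finite-dimensional complex Hilbert space, and let $u_1,\dots,u_r$ be treelike on $V$. Assume that $\|z\|^2=\sum_eg_e|u_e(z)|^2$ for some real numbers $g_e$. Let $A_e$ be the self-adjoint operator with quadratic form $|u_e|^2$, and put $\Phi(H)\Let(\tr(A_eH))_{e=1}^r$. If $\mathcal O$ is the set of all self-adjoint operators on $V$ with a given spectrum, then $\Phi(\mathcal O)$ is convex.
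\end{proposition}

\begin{proof}
We use induction on $m=\dim V$, the case $m\le1$ being trivial. Let $m\ge2$, and fix a triangulation with all $u_e\in\cL_m$. If $\ell_m=0$, replace it by $x_1$, which only enlarges $\cL_m$. Let $C$ be the self-adjoint operator with quadratic form $2\im(x_m\bar\ell_m)$, and let $\mathcal K\Let\conv\mathcal O$. Since $\Phi(\mathcal O)$ is compact, it suffices to show that it contains each point $y_0$ of the relative interior of $\Phi(\mathcal K)$.

The function
\[
\psi(y)\Let\max\{\tr(CX)\mid X\in\mathcal K,\ \Phi(X)=y\}
\]
is finite and concave on $\Phi(\mathcal K)$, so it has a supergradient at $y_0$. In other words, for some $c\in\R^r$ the function $\psi(y)+\sum_ec_ey_e$ is maximal at $y_0$. Let $X_0$ attain the maximum that defines $\psi(y_0)$. Then $X_0$ maximizes $\tr(TX)$ over $\mathcal K$, where
\[
T\Let C+\sum_ec_eA_e.
\]
It is therefore a convex combination of maximizers of $\tr(TH)$ over $\mathcal O$. Let $\theta_j$ and $V_j$ be the eigenvalues and eigenspaces of $T$. By Proposition \ref{p:trace}, these maximizers are the sums $\bigoplus_jH_j$ with $H_j\in\mathcal O_j$, where $\mathcal O_j$ consists of all self-adjoint operators on $V_j$ with a certain spectrum. Consequently $X_0=\bigoplus_jX_j$ with $X_j\in\conv\mathcal O_j$.

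The space $V_j$ is the kernel of the form
\[
2\im(x_m\bar\ell_m)+\sum_e(c_e-\theta_jg_e)|u_e|^2.
\]
By Lemma \ref{l:kernel}, $\dim V_j<m$ and the $u_e$ are treelike on $V_j$. The identity $\|z\|^2=\sum_eg_e|u_e(z)|^2$ persists on $V_j$. Moreover, for an operator on $V_j$ extended by zero, $\Phi$ agrees with the map built from the restricted functionals. The induction hypothesis thus gives $H_j\in\mathcal O_j$ with $\Phi(H_j)=\Phi(X_j)$. The operator $H=\bigoplus_jH_j$ lies in $\mathcal O$ and satisfies $\Phi(H)=y_0$.
\end{proof}

Arithmetic progressions require a different argument. For decreasing sequences, we write $d\prec\lambda$ if $\sum_{i\le k}d_i\le\sum_{i\le k}\lambda_i$ for all $k$, with equality for $k=n$. In view of Proposition \ref{p:os}, the next lemma is the asymptotic form of Kostant's conjecture on $V(\rho)\otimes V(\rho)$, proved for $\mathfrak{sl}_n$ in \citep{BZ}. We include a short proof by vertices, as in \citep{CKM}.

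\begin{lemma}\label{l:ap}
If $\lambda$ is an arithmetic progression, then $\re\Mc(\lambda)$ equals the convex set $\{X\in\sym(n)\mid\eig(X)\prec\lambda\}$.
\end{lemma}

\begin{proof}
The sum of the $k$ largest eigenvalues is a convex function of a Hermitian matrix. Hence the stated set is convex and contains $\re H=(H+\bar H)/2$ for all $H\in\Mc(\lambda)$.

For the reverse inclusion we may assume that $\lambda$ is strictly decreasing. By orthogonal invariance and Lemma \ref{l:realpart}, it suffices to realize each vertex $d$ of the polytope $\{d_1\ge\dots\ge d_n,\ d\prec\lambda\}$ as $\eig(\re H)$. For $k<n$, equality of the $k$th partial sums forces $d_k\ge\lambda_k>\lambda_{k+1}\ge d_{k+1}$. So this equality and the equality $d_k=d_{k+1}$ exclude each other. At a vertex at least $n-1$ inequalities are tight, and therefore one of the two equalities holds for each $k$.

It follows that $d$ arises by cutting $\lambda$ into consecutive strings and replacing the terms of each string by their mean $c$. Each string is symmetric about $c$, so it is the spectrum of $cI+\mathrm i\Omega$ for a real skew-symmetric $\Omega$. The direct sum $H$ of these matrices has $\re H=\diag(d)$.
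\end{proof}

The last lemma takes us back to real matrices. For the spectra we need, it is contained in \citep{LP} and \citep[Theorem 1.7]{FFLP}. We follow their idea of scaling until the problem splits, but use a separation argument in place of Horn's inequalities.

\begin{lemma}\label{l:block}
Let $P,Q,\Sigma\in\sym(p)$ satisfy $0\preceq2\Sigma\preceq P+Q$. Then some matrix orthogonally similar to $P\oplus(-Q)$ has $\Sigma$ as its upper right $p\times p$ block.
\end{lemma}

\begin{proof}
We use induction on $p$. There is nothing to prove if $p=0$ or $\Sigma=0$. Otherwise, by compactness, there is a largest $t\ge1$ such that $F\Let P'+Q'-2t\Sigma\succeq0$ for some $P'$ and $Q'$ orthogonally similar to $P$ and $Q$, respectively. Fix such a pair, and let
\[
\mathcal Y\Let\{[P',\Omega_1]+[Q',\Omega_2]\mid\Omega_1,\Omega_2\in\skw(p)\}.
\]
Suppose that $F+Y\succeq\delta I$ for some $Y\in\mathcal Y$ and $\delta>0$. Then $F+\varepsilon Y\succeq\varepsilon\delta I$ for $0<\varepsilon<1$. Conjugating $P'$ and $Q'$ by $e^{\varepsilon\Omega_1}$ and $e^{\varepsilon\Omega_2}$ changes $F$ into $F+\varepsilon Y+O(\varepsilon^2)$, which is positive definite for small $\varepsilon$. This contradicts the maximality of $t$.

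So the affine space $F+\mathcal Y$ misses the open cone of positive definite matrices. Separation gives a nonzero $\Gamma\succeq0$ with $\tr(\Gamma(F+Y))\le0$ for all $Y\in\mathcal Y$. Then $\Gamma$ is orthogonal to $\mathcal Y$, which means that it commutes with $P'$ and $Q'$. Also $\tr(\Gamma F)\le0$, so $F\Gamma=0$.

The range $L\ne0$ of $\Gamma$ is therefore invariant under $P'$ and $Q'$, and $2t\Sigma=P'+Q'$ on $L$. Hence all three matrices split along $L\oplus L^\perp$. The induction hypothesis applies on $L^\perp$. On $L$, choose $\phi$ with $\sin2\phi=1/t$. The matrix
\[
\begin{pmatrix}\cos\phi\,I&-\sin\phi\,I\\ \sin\phi\,I&\cos\phi\,I\end{pmatrix}
\begin{pmatrix}P'|_L&0\\0&-Q'|_L\end{pmatrix}
\begin{pmatrix}\cos\phi\,I&\sin\phi\,I\\ -\sin\phi\,I&\cos\phi\,I\end{pmatrix}
\]
has upper right block $(P'+Q')|_L/(2t)=\Sigma|_L$. The direct sum of the two constructions is the required matrix.
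\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
We prove the assertions in the order \ref{c:hull}, \ref{c:herm}, \ref{c:forest}, \ref{c:real}.

To show \ref{c:hull}, let $T\in\sym(n)$ be supported on the edges of a bipartite graph with classes of sizes $p\le n-p$. Its eigenvalues are $\pm\eig_1(T),\dots,\pm\eig_p(T)$ and $n-2p$ zeros. Proposition \ref{p:trace} gives
\begin{equation}\label{e:support}
\max_{H\in\Ms(\lambda)}\tr(TH)=\sum_{k=1}^p(\lambda_k-\lambda_{n+1-k})\eig_k(T).
\end{equation}
For $T=\D_1(b)$ we have $p=\lfloor n/2\rfloor$ and $\tr(TH)=2\sum_ib_iH_{i,i+1}$. A compact convex set is determined by its support function, so \ref{c:hull} follows.

\medskip
For \ref{c:herm}, note first that if $\lambda$ is an arithmetic progression, then $\pi_G(\Mc(\lambda))$ is a linear image of the convex set in Lemma \ref{l:ap}. Two cases remain.

\smallskip\noindent\fbox{$G$ is a forest}\\
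Number the vertices so that each vertex $k$ has at most one neighbour $j<k$. On $\C^n$ put $x_k(z)=z_k$. Put $\ell_k(z)=z_j$ if such a neighbour exists, and $\ell_k=0$ otherwise. This triangulation shows that the functionals $z_i$, together with $z_i+z_j$ for the edges $ij$, are treelike. Since $\|z\|^2=\sum_i|z_i|^2$, Proposition \ref{p:convex} applies. The components of $\Phi(H)$ are $H_{ii}$ and $H_{ii}+H_{jj}+2\re H_{ij}$, so $\pi_G(H)$ is a linear function of $\Phi(H)$. Hence $\pi_G(\Mc(\lambda))$ is convex.

\smallskip\noindent\fbox{$G$ has a cycle and $\lambda$ is not an arithmetic progression}\\
Number the vertices so that $1,2,\dots,g$ is a cycle, where $g\ge3$. Choose $k\le n-2$ such that $\mu\Let(\lambda_k,\lambda_{k+1},\lambda_{k+2})$ is not an arithmetic progression. Let $J$ be the adjacency matrix of the path $3,\dots,g$. Its eigenvalues are simple, and its eigenvectors have nonzero first and last entries. Let $\Delta$ be a diagonal matrix of size $n-g$ with distinct entries, of which $\min(k-1,n-g)$ lie above the spectrum of $J$ and the rest lie below it. Then $\theta\Let\eig_k(J\oplus\Delta)$ is an eigenvalue of $J$. Put
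\[
T\Let\theta I_2\oplus J\oplus\Delta.
\]
The eigenvalue $\theta$ of $T$ occupies the positions $k,k+1,k+2$, and all other eigenvalues are simple. The eigenspace of $\theta$ has a real orthonormal basis $e_1,e_2,v$, where $v$ is supported on $\{3,\dots,g\}$ and $v_3v_g\ne0$. Let $E$ be the matrix with these three columns.

By Proposition \ref{p:trace}, the maximizers of $\tr(TH)$ on $\Mc(\lambda)$ are the matrices $H_*+EYE^\top$, with $H_*$ fixed and $Y\in\Mc(\mu)$. The entries of $EYE^\top$ in positions $(1,1),(2,2),(3,3),(1,2),(2,3),(1,g)$ are
\[
Y_{11},\quad Y_{22},\quad v_3^2Y_{33},\quad Y_{12},\quad v_3Y_{23},\quad v_gY_{13}.
\]
Thus $\pi_G(EYE^\top)$ determines $\re Y$, for every Hermitian $Y$.

Suppose that $\pi_G(\Mc(\lambda))$ is convex, and let $c$ be the mean of $\mu$. Since $cI\in\conv\Mc(\mu)$, some $H\in\Mc(\lambda)$ has $\pi_G(H)=\pi_G(H_*+cEE^\top)$. As $\tr(TH)$ depends only on $\pi_G(H)$, this $H$ is a maximizer, and its matrix $Y$ satisfies $\re Y=cI$. Then $\bar Y=2cI-Y$, so $\mu$ is symmetric about $c$. This makes $\mu$ an arithmetic progression, a contradiction. The proof of \ref{c:herm} is complete.

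\medskip
To prove \ref{c:forest}, we may assume that $p\ge1$ and that the smaller class is $\{1,\dots,p\}$. Write $e(H)$ for the vector of edge entries of $H\in\sym(n)$. Adding a multiple of $I$ does not change $e(H)$, so we may also assume that $\lambda_{n+1-k}=-\lambda_k$ for $k\le p$. In particular $\lambda_p\ge0$. Put
\[
\lambda^+\Let(\lambda_1,\dots,\lambda_p),\qquad\mu\Let(\lambda_1,\dots,\lambda_p,0,\dots,0)\in\R^n.
\]
Let $a\in\conv e(\Ms(\lambda))$. By \eqref{e:support}, the sets $e(\Ms(\lambda))$ and $e(\Ms(2\mu))$ have the same convex hull. The set $\{e(X+\bar X)\mid X\in\Mc(\mu)\}$ contains $e(\Ms(2\mu))$, and it is convex by \ref{c:herm}. Hence $a=e(X+\bar X)$ for some $X\in\Mc(\mu)$.

Let $B$ be the upper right $p\times(n-p)$ block of the real matrix $X+\bar X\succeq0$, and put
\[
Z\Let\begin{pmatrix}0&B\\B^\top&0\end{pmatrix},\qquad D\Let I_p\oplus(-I_{n-p}).
\]
Then $X+\bar X-2Z=D(X+\bar X)D\succeq0$. The $p$ largest eigenvalues of $Z$ are the singular values of $B$. Let $\Sigma$ be the diagonal matrix formed by them, and let the columns of $E\in\R^{n\times p}$ be corresponding orthonormal eigenvectors. Compressing the last inequality gives
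\[
2\Sigma\preceq E^\top XE+\overline{E^\top XE}.
\]
By Cauchy interlacing, $\eig_k(E^\top XE)\le\lambda_k$ for $k\le p$. Raising these eigenvalues while keeping the eigenvectors, we obtain $A\in\Mc(\lambda^+)$ with $E^\top XE\preceq A$. Lemma \ref{l:realpart} now yields $P,Q\in\Ms(\lambda^+)$ such that
\[
0\preceq2\Sigma\preceq A+\bar A=P+Q.
\]
By Lemma \ref{l:block}, some matrix in $\sym(2p)$ has eigenvalues $\pm\lambda_1,\dots,\pm\lambda_p$ and upper right block $\Sigma$. Its direct sum with $\diag(\lambda_{p+1},\dots,\lambda_{n-p})$ lies in $\Ms(\lambda)$ and has upper right block $(\Sigma\ \ 0)$. Take a real singular value decomposition $B=U_1(\Sigma\ \ 0)U_2^\top$ and conjugate by $U_1\oplus U_2$. The result is a matrix $H\in\Ms(\lambda)$ with upper right block $B$. Every edge of $G$ lies in this block, so $e(H)=a$. This proves \ref{c:forest}.

\medskip
The sufficiency in \ref{c:real} is \ref{c:forest} for the path $1,2,\dots,n$, for which $p=\lfloor n/2\rfloor$. It covers $H_0\in\jac_0(n)$, since the spectrum of $H_0$ is symmetric about $0$.

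For the necessity, suppose that $\cS(\lambda)$ is convex, and fix $1\le k<p$. We must show that
\begin{equation}\label{e:gaps}
\lambda_k-\lambda_{k+1}=\lambda_{n-k}-\lambda_{n+1-k}.
\end{equation}
Let $T\Let\D_1(1,0,1,0,t_3,0,\dots,0,t_p)$, with one more zero at the end if $n$ is odd. Here $t_3,\dots,t_p$ are distinct positive numbers different from $1$, exactly $k-1$ of which exceed $1$. The eigenvalue $1$ of $T$ occupies the positions $k,k+1$, the eigenvalue $-1$ occupies the positions $n-k,n+1-k$, and the other eigenvalues are simple. The eigenspace of $\pm1$ has the orthonormal basis
\[
f_1^\pm\Let(e_1\pm e_2)/\sqrt2,\qquad f_2^\pm\Let(e_3\pm e_4)/\sqrt2.
\]
By Proposition \ref{p:trace}, the maximizers of $\tr(TH)$ on $\Ms(\lambda)$ are the matrices
\[
H=H_*+\sum_{i,j=1}^2\bigl(P_{ij}f_i^+(f_j^+)^\top+Q_{ij}f_i^-(f_j^-)^\top\bigr),
\]
where $P\in\Ms(\lambda_k,\lambda_{k+1})$, $Q\in\Ms(\lambda_{n-k},\lambda_{n+1-k})$, and $H_*$ is a fixed matrix whose first four rows and columns vanish. For such a matrix,
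\[
\begin{pmatrix}H_{12}&H_{23}\\H_{23}&H_{34}\end{pmatrix}=\frac{P-Q}{2}.
\]
Take one maximizer with diagonal $P$ and $Q$, and a second one with the diagonal entries of both interchanged. The midpoint $a$ of their superdiagonals has $a_1=a_3$ and $a_2=0$. By convexity, $a$ is the superdiagonal of some $H\in\Ms(\lambda)$. This $H$ is again a maximizer, because $\tr(TH)$ depends only on $a$. Its matrices $P$ and $Q$ differ by a multiple of $I$, so their eigenvalue gaps agree. This is \eqref{e:gaps}.
\end{proof}

\section{Examples}\label{s:ex}

The first example uses the inequalities \eqref{e:ineq} to solve an inverse eigenvalue problem. The second shows how they fail to be sufficient when the spectrum is not symmetric.

\begin{example}
Let $H_0=\D_1(5,-6,-2)$, the first initial condition in the examples of \citep{SCRL}. Its eigenvalues $\pm\lambda_1,\pm\lambda_2$ satisfy $\lambda_1+\lambda_2=\sqrt{85}$ and $\lambda_1-\lambda_2=\sqrt{45}$. We claim that a real symmetric matrix isospectral to $H_0$ with constant superdiagonal $(c,c,c)$ exists if and only if $|c|\le2\sqrt5$.

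For $b=\pm(2,1,2)$, the positive eigenvalues of $\D_1(b)$ are $(\sqrt{17}\pm1)/2$. So \eqref{e:ineq} gives
\[
5|c|\le\tfrac12\bigl(\sqrt{85}\sqrt{17}+\sqrt{45}\bigr)=10\sqrt5.
\]
The two matrices
\[
\pm\sqrt5\begin{pmatrix}0&2&0&1\\2&0&2&0\\0&2&0&2\\1&0&2&0\end{pmatrix}
\]
attain this bound and have the characteristic polynomial $x^4-65x^2+100$ of $H_0$. By Theorem \ref{t:main}\ref{c:real}, every intermediate value of $c$ occurs.
\end{example}

\begin{example}
The spectra $\lambda=(2,0,0,0)$ and $\lambda'=(1,0,0,-1)$ give the same inequalities \eqref{e:ineq}. The matrices in $\Ms(\lambda)$ are $2vv^\top$ with $\|v\|=1$, and $v=\frac12(1,1,\pm1,\pm1)^\top$, with equal signs, gives the superdiagonals $(\frac12,\pm\frac12,\frac12)$. Their midpoint $a=(\frac12,0,\frac12)$ is not in $\cS(\lambda)$, because $v_2v_3=0$ forces $v_1v_2=0$ or $v_3v_4=0$. In agreement with \ref{c:herm}, $a$ is the real part of the superdiagonal of $2zz^*\in\Mc(\lambda)$, where $z=\frac12(1,1,\mathrm i,\mathrm i)^\top$. In agreement with \ref{c:real}, it is the superdiagonal of
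\[
\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix}\oplus\frac12\begin{pmatrix}-1&1\\1&-1\end{pmatrix}\in\Ms(\lambda').
\]
\end{example}

\section{Conclusions and Future Direction}\label{s:concl}

We have determined the spectra for which the superdiagonals of real symmetric matrices form a convex set, and described that set. They include the spectrum of every zero-diagonal Jacobi matrix. For Hermitian matrices we have classified the pairs of a graph and a spectrum for which Horn's convexity theorem extends to the real parts of the edge entries.

Three questions remain. First, for the other spectra we have identified only the convex hull of $\cS(\lambda)$, and a usable description of the missing part is open. Second, our argument proves existence but gives no algorithm. It would be in the spirit of \citep{Brockett,SCRL} to find an isospectral flow that converges to a matrix with a prescribed admissible superdiagonal. Third, one can ask for the analogue of Theorem \ref{t:main}\ref{c:herm} for quaternionic Hermitian matrices. In rank one the answer consists of the graphs of Gram dimension at most four, which are classified in \citep{LV}. We do not know whether these graphs give convexity for every spectrum.

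\end{document}
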